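# Approximate Regret Is Unavoidable in Combinatorial Blocking Bandits with Stochastic Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial blocking bandits, a player selects a feasible set of arms in each round, and every selected arm then becomes unavailable for a random time. Atsidakou et al. (2021) showed that a greedy UCB rule with an exact oracle collects half of the optimal reward, up to sublinear regret, and that exceeding $1-1/e$ is NP-hard. We ask what a learner with unlimited computation can achieve. (i) When the outcomes of one round may be dependent, a setting in which their guarantee holds unchanged, the answer is exactly $1/2$. Every larger ratio forces linear regret, even if any $\ell$ arms are independent with a known joint law, for an arbitrary fixed $\ell$. (ii) When the arms are fully independent, five arms under a matching constraint force linear regret at every ratio above $25/26$. For $k$ independent arms with bounded delays and $m$-valued rewards, the minimax regret against the optimum itself is $\tilde\Theta(k\sqrt{mT})$ for long horizons $T$. Our benchmark is always an online policy with the same observations as the learner.

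## 1 Introduction

Blocking bandits (Basu et al., 2019) model actions that need time to recover after use. Atsidakou et al. (2021) introduced a version with combinatorial actions and unknown random delays. For hereditary constraints and an exact oracle, their algorithm has sublinear regret against one half of the optimal reward.

They give two obstacles to improving this guarantee. Ratios above $1-1/e$ are NP-hard to attain, and no constant ratio is attainable against a benchmark that sees delays before playing. Neither applies to a computationally unbounded learner facing the usual online benchmark. One might expect such a learner to have sublinear regret against the full optimum, as it does without blocking.

We show that it does not. Stochastic delays create a statistical obstacle, and when arms may be dependent this obstacle appears exactly at the greedy ratio.

### 1.1 Central Challenges and Main Contributions

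**Model.** In each round the player chooses a feasible set of available arms and observes their rewards. She observes a delay only when the arm returns. The benchmark follows the same rules but knows the law of the outcomes.

**Challenge: A factor of two without foresight.** Knowing the law may let the benchmark infer a delay just after a play. By then the decision has been made, so it cannot avoid long delays. Meanwhile, the learner sees every available arm and can optimize over the entire feasible family.

**Contribution 1:** We construct an instance in which learning delays just after a play, instead of at the arm's return, nearly doubles the optimal reward (Theorem 1). Its feasible sets are indexed by a tree of random shocks. Playing every arm at its maximum rate requires following the realized branch at one step per round, which a player who learns shocks late cannot do.

**Challenge: Information that cannot be learned.** The benchmark must obtain this information from observations that the learner also receives.

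**Contribution 2:** We encode the shocks in the outcomes of auxiliary arms, using a key contained in the unknown law. With known deterministic rewards, $(1/2+\epsilon)$-regret is then linear for horizons exponential in the number of arms (Theorem 2). With random rewards, it is linear at every sufficiently large horizon on a fixed set of arms (Theorem 3). Both results hold under $\ell$-wise independence and match the ratio of Atsidakou et al.

**Challenge: Full independence.** Atsidakou et al. state their model for fully independent arms, although their guarantees do not need this assumption. Our factor-two construction does use dependence among large groups of arms.

**Contribution 3:** In their model as stated, we prove linear regret above the ratio $25/26$. We also show that the regret at ratio one grows as the square root of the number of reward values (Theorems 4 and 5). We do not determine the best ratio for fully independent arms with unrestricted rewards. It lies in $[1/2,25/26]$.

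### 1.2 Related Work

The closest work is that of Atsidakou et al. (2021). For deterministic delays, the ratio $1-1/e$ is attainable with one play per round (Basu et al., 2019) and under matroid constraints (Papadigenopoulos and Caramanis, 2021). For contextual blocking bandits, Basu et al. (2021) prove an unconditional barrier at $d_{\max}/(2d_{\max}-1)$, against a benchmark that knows future contexts. Dependence within a round is standard in combinatorial semi-bandits (Kveton et al., 2015; Wang and Chen, 2017), and the lower bound of Kveton et al. uses it.

Lancewicki et al. (2021) and Han (2026) study reward-dependent delays of *feedback*. In our setting every reward is observed immediately. The value of future information in queues and loss networks is studied by Spencer et al. (2014) and Bray (2026).

Several of our tools are borrowed. Hiding a random function on a large domain is the no-free-lunch argument of statistical learning (Devroye, 1982), which we combine with one-time pads and XOR secret sharing. Obtaining exact limited independence from approximate independence, or on a random support, goes back to Alon et al. (2003) and Austrin and Håstad (2009). Our upper bound adapts optimism for Markov decision processes (Jaksch et al., 2010; Osband and Van Roy, 2014).

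## 2 Preliminaries

There are $k$ arms and a family $\mathcal I$ of feasible sets, each of size at most $r$. The family is an *independence system*: it is closed under taking subsets. The outcome vectors $(X_{i,t},D_{i,t})_{i\in[k]}$ are i.i.d. over rounds with law $P$. Rewards $X_{i,t}$ lie in $[0,1]$ and delays $D_{i,t}$ lie in $\{1,\dots,d_{\max}\}$.

Initially all arms are available. In round $t$ the player sees the available set $F_t$, chooses $A_t\in\mathcal I$ with $A_t\subseteq F_t$, and observes and collects the rewards of $A_t$. An arm $i\in A_t$ is available again in round $t+D_{i,t}$.

A *learner* is a possibly randomized policy that knows $\mathcal I$, $d_{\max}$ and $T$, but not $P$. Its computation is unrestricted. Let $\mathrm{Rew}^\pi(T)$ be the expected reward of a policy $\pi$, and let $\mathrm{Rew}^*(T)$ be the optimum over policies that know $P$. The $\rho$-regret is
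$$\mathrm{Reg}^\pi_\rho(T)=\rho\,\mathrm{Rew}^*(T)-\mathrm{Rew}^\pi(T).$$
Conditions 1 and 2 of Atsidakou et al. therefore both hold. Our lower bounds are minimax: the hard law may depend on $T$ and on the learner.

The arms are *$\ell$-wise independent* if any $\ell$ of the pairs $(X_{i,t},D_{i,t})$ in a round are mutually independent. They are *independent* if all $k$ pairs are.

**Proposition 1** (Atsidakou et al., 2021, Theorems 6 and 7). *With an exact oracle, the greedy heuristic for known mean rewards has $1/2$-regret $O(kd_{\max})$. Its UCB version has $1/2$-regret $O(\sqrt{krT\ln T}+kr+kd_{\max})$.*

We recall why their proof applies to every law $P$. Let $\mu_i$ and $d_i$ be the mean reward and mean delay of arm $i$, and let $z_i$ be its expected rate of play under an optimal policy. The outcome of a round is independent of that round's decision. Hence $z_id_i\le1+d_{\max}/T$, and under any policy the expected blocked time of $i$ is at most $d_i$ times its expected number of plays. By heredity, the best feasible subset of $F$ has mean reward $\mathrm{OPT}(F)\ge\sum_{i\in F}\mu_iz_i$. Thus
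$$\mathrm{Rew}^*(T)\le\mathbb E\sum_t\mathrm{OPT}(F_t)+\mathrm{Rew}^\pi(T)+kd_{\max}.$$
Their bound on $\mathbb E\sum_t\mathrm{OPT}(F_t)-\mathrm{Rew}^\pi(T)$ uses concentration for each arm separately and a union bound. No step needs independence across arms.

## 3 Unconditional Hardness

In this section the delays of round $t$ are known functions of a *shock* $\omega_t\in\Omega$, and the shocks are i.i.d. with a known law. An *informed* policy is told $\omega_t$ after choosing $A_t$. A *blind* policy uses only the available sets and private randomness independent of the shocks.

Fix an integer $\ell\ge1$ and an integer $C$ larger than a suitable absolute constant. Set
$$n=C^8,\qquad \lambda=\frac1n,\qquad p=\frac1{Cn},\qquad W=C^2n,\qquad H=C^3n,$$
$$N=(C\ell)^{60},\qquad M=|\Omega|=2^{(C\ell)^2}.$$
We have not optimized the exponents.

**Theorem 1.** *There is an instance with $N$ arms of deterministic reward $1$, and $\ell$-wise independent delays bounded by $W$, such that for every $T\ge CH$:*

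1. *some informed policy has expected reward at least $(1-7/C)NpT$;*
2. *every blind policy has expected reward at most $(1/2+9/C)NpT$.*

**Random types.** Let $V$ be the tree of sequences of fewer than $H$ distinct symbols from $\Omega$. Write $w\preceq v$ when $w$ is a prefix of $v$. Let $G$ be geometric on $\{1,2,\dots\}$ with parameter $p$. Let $\nu$ be the law of the variable that equals $n+G$ when $n+G\le W$, and $\infty$ otherwise.

A *type* $x=(c,g)$ consists of a coin $c(v)\in\{0,1\}$ for each $v\in V$ and an entry $g(\sigma)$ for each $\sigma\in\Omega\cup\{\bot\}$. In a random type these are all independent, with $c(v)\sim\mathrm{Bernoulli}(\lambda)$ and $g(\sigma)\sim\nu$. We write $\mathbb E_x$ for expectation over a random type.

Define release depths recursively, starting from $R(\emptyset)=g(\bot)$. The type is *active* at $v$ if $c(v)=1$ and $|v|\ge R(v)$, and
$$R(v\sigma)=\begin{cases}|v|+g(\sigma)&\text{if the type is active at }v,\\ R(v)&\text{otherwise.}\end{cases}$$
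A type thus simulates one arm along each branch. The arm is played when it is available and its coin is $1$, and the next symbol determines its delay.

Along a single branch, the simulated arm is played at nearly its maximum rate.

**Lemma 1.** *For $|v|=H-1$, let $L_v$ count the prefixes of $v$ at which the type is active. Then $L_v<C^3$ and $\mathbb E_xL_v\ge C^2-3C$.*

*Proof.* Active depths exceed $n$ and are more than $n$ apart, which gives the first claim.

Replace $\nu$ by the law of $n+G$, and extend the branch indefinitely with fresh symbols and coins. The active depths form a renewal process whose increments have mean $n+1/p+(n-1)\le(C+2)n$. Wald's identity gives $\mathbb E[L_v+1]\ge C^3/(C+2)\ge C^2-2C$.

Restoring $\nu$ changes $L_v$ only if one of the first $C^3$ delays exceeds $W$. This costs at most $C^6e^{1-C}\le1$ in expectation. ∎

In contrast, a small collection of nodes covers little more than independent trials would.

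**Lemma 2.** *If $U\subseteq V$ and $|U|\le W$, a random type is inactive at all nodes of $U$ with probability at least $(1-p)^{|U|}-1/C$.*

*Proof.* Let $U'=\{u\in U:c(u)=1\}$. Call $(w,\sigma)$ *relevant* if $c(w)=1$ and $w\sigma\preceq u$ for some $u\in U'$. Call the coins *bad* if two distinct relevant pairs share their symbol.

Bad coins give $w\sigma\preceq u$ and $w'\sigma\preceq u'$ with $w\ne w'$, where all four nodes have coin $1$. Since symbols do not repeat within a node, $u\neq u'$. Moreover, $u,u'$ contain $\sigma$ and $w,w'$ do not, so the four nodes are distinct. The triple $(u,u',\sigma)$ determines $w$ and $w'$. Hence the coins are bad with probability at most $W^2H\lambda^4=1/C$.

Fix coins that are not bad. Give each relevant pair $(w,\sigma)$ an *alarm* $|w|+g(\sigma)$, and add the alarm $g(\bot)$. These alarms are independent. Let $\mathcal G_j$ record which alarms are at most $j$, together with their values. Given $\mathcal G_{j-1}$, the alarms remain independent and each equals $j$ with probability at most $p$.

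For $u\in U'$, let $u^j$ be its prefix of length $j$. Then $R(u^j)$ is one of the alarms. By induction on $j$, the record $\mathcal G_{j-1}$ determines which alarm it is.

For $u\in U$, let $w$ be its longest proper prefix with coin $1$, or the root if there is none. Put $I_u=\{|w|+1,\dots,|u|\}$. For $j\in I_u$, the value $R(u^j)$ does not depend on $j$ and exceeds $|w|$. Activity at $u$ therefore implies $R(u^j)=j$ for some $j\in I_u$.

Let $m_j$ count the nodes $u\in U'$ with $j\in I_u$, and let $E_j$ be the event that $R(u^j)\ne j$ for all of them. Then $E_j$ is determined by $\mathcal G_j$, and $\mathbb P(E_j\mid\mathcal G_{j-1})\ge(1-p)^{m_j}$. Given the coins, the type is thus inactive throughout $U$ with probability at least
$$(1-p)^{\sum_jm_j}=(1-p)^{\sum_{u\in U}c(u)|I_u|}.$$
Over unconditioned coins, $|I_u|$ is independent of $c(u)$ and has mean at most $1/\lambda$. The exponent therefore has mean at most $|U|$. Apply Jensen's inequality and subtract the probability of bad coins. ∎

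**A potential function.** A *trace* is a sequence $\tau=(u_t,\omega_t)_{t\le W}\in(V\times\Omega)^W$. A symbol *occurs* in $\tau$ if it is some $\omega_t$ or an entry of some $u_t$. At most $WH$ symbols occur.

Fix a type and a trace. Let $h_t$ indicate that the type is active at $u_t$. Put $\Delta_t=(1-p)^{s-t}$, where $s$ is the first index in $[t,W]$ with $h_s=1$, and put $\Delta_t=0$ if there is none. With $\Phi_\infty=0$, define
$$\Phi_t=\Delta_t+p\sum_{s>t}\Delta_s,\qquad \bar\Phi_t=\sum_j\nu(j)\Phi_{t+j},\qquad \xi_t=h_t\big(\Phi_{t+g(\omega_t)}-\bar\Phi_t\big).$$
Informally, $\Phi_t$ counts the expected remaining plays of an arm with fresh geometric delays, and $\xi_t$ is the gain from having the delay $g(\omega_t)$ instead of a fresh one.

We have $0\le\Phi_t\le1+pW\le2C$, so $|\xi_t|\le2C$. The potential is nonincreasing, since $\Phi_t-\Phi_{t+1}=\Delta_t-(1-p)\Delta_{t+1}\ge0$. Comparing coefficients of each $\Delta_s$ gives
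$$\sum_{j\ge1}p(1-p)^{j-1}\Phi_{t+j}=p\sum_{s>t}\Delta_s.$$
Since $\nu$ stochastically dominates $G$, it follows that $\bar\Phi_t\le\Phi_t-\Delta_t$. Consequently,
$$h_t=1\quad\Longrightarrow\quad1\le\Phi_t-\Phi_{t+g(\omega_t)}+\xi_t.\tag{1}$$

**Lemma 3.** *For every trace $\tau$, we have $\mathbb E_x\Phi_1\le C/2+3$. If another trace $\tau'$ has $u'_t=u_t$ and $\omega_t$ does not occur in $\tau'$, then*
$$\mathbb E_x[\xi_t(\tau)\xi_t(\tau')]\le4C^2\big(W\lambda^3+J_t\lambda^2\big),\qquad\text{where }J_t=|\{s:u_t\omega_t\preceq u_s\}|.$$

*Proof.* Write $\Delta_t=\sum_{j\ge0}p(1-p)^j\,\mathbb I(h_s=1\text{ for some }s\in[t,t+j])$. By Lemma 2,
$$\mathbb E_x\Delta_t\le1-\sum_{j\ge0}p(1-p)^{2j+1}+\frac1C=\frac1{2-p}+\frac1C.$$
Since $pW=C$, the first claim follows.

For the second, condition on the coins. The product vanishes if $c(u_t)=0$. Suppose there are no $s,w$ with $w\omega_t\preceq u_s$ and $c(w)=c(u_s)=1$. Then no $h_s$ depends on $g(\omega_t)$, and neither does $\xi_t(\tau')$. Averaging over $g(\omega_t)$ gives zero.

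It remains to bound the probability that $c(u_t)=c(w)=c(u_s)=1$ for some $s,w$ with $w\omega_t\preceq u_s$. Each $s$ determines at most one $w$. The node $u_s$ differs from $w$ and $u_t$, because it alone contains $\omega_t$. The probability for this $s$ is therefore $\lambda^3$, unless $w=u_t$, when it is $\lambda^2$. Take a union bound and use $|\xi_t|\le 2C$. ∎

We now replace the random type by a finite set of arms.

**Lemma 4.** *There are types $x_i=(c_i,g_i)$, $i\in[N]$, and a distribution $q$ on $\Omega$ with $\max_\sigma q(\sigma)\le2/M$, such that:*

1. *for all $v,t,\tau,\tau'$, the averages of $L_v$, $\Phi_1(\tau)$ and $\xi_t(\tau)\xi_t(\tau')$ over these types are within $C^{-12}$ of their expectations;*
2. *for $\omega\sim q$, any $\ell$ of the variables $g_i(\omega)$ are independent with law $\nu$.*

The proof samples the types and reweights the uniform distribution on $\Omega$. It appears in Appendix A.

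*Proof of Theorem 1.* Take one arm for each type in Lemma 4. Draw $\omega_t\sim q$ and set $D_{i,t}=\min\{g_i(\omega_t),W\}$. Let $S_v$ be the set of arms active at $v$. A set is feasible if it is contained in some $S_v$.

**The informed policy.** Divide time into cycles of $H+W$ rounds. In each of the first $H$ rounds, play $S_v$, where $v$ lists the earlier shocks of the cycle. If a shock repeats, idle for the rest of the cycle. Always idle in the last $W$ rounds.

All arms are available at the start of a cycle, and the definition of $R$ ensures that every prescribed play is legal. A shock repeats among the first $H$ with probability at most $H^2/M$. By Lemmas 1 and 4, each cycle earns at least $N(C^2-4C)$ in expectation. The total is at least
$$\Big\lfloor\frac T{H+W}\Big\rfloor N(C^2-4C)\ge\Big(1-\frac2C\Big)\frac{C-4}{C+1}NpT\ge\Big(1-\frac7C\Big)NpT.$$

**Blind policies.** Consider any $W$ consecutive rounds, renumbered $1,\dots,W$. Let $u_t$ be the first node, in a fixed order, with $A_t\subseteq S_{u_t}$. These nodes and the shocks form a random trace $\tau$.

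Choose an arm $i$ uniformly and independently, evaluate the potential at its type, and put $a_t=\mathbb I(i\in A_t)$. Successive plays $t<t'$ in the window satisfy $t'\ge t+g_i(\omega_t)$. Since $\Phi$ is nonincreasing and nonnegative, summing (1) over the plays gives
$$\sum_ta_t\le\Phi_1+\sum_ta_t\xi_t.\tag{2}$$

To control the last sum, we first bound $\sum_tJ_t$. Let $\mathcal H_t$ consist of the private randomness and all shocks before round $t$. All delays exceed $n$, so $\mathcal H_t$ determines $u_s$ for every $s\le t+n$. Hence, except with probability $2W^2H/M$, the shocks of the window are distinct and no $\omega_t$ is an entry of a node $u_s$ with $s\le t+n$.

On this event, fix $s$ and suppose that $u_t\omega_t$ and $u_{t'}\omega_{t'}$ are both prefixes of $u_s$, with $t\ne t'$. They end in different symbols, so one is shorter, say the first. Then $\omega_t$ is an entry of $u_{t'}$, which forces $t'>t+n$. Each $s$ is therefore counted by at most $W/n=C^2$ of the $J_t$. Since $\sum_tJ_t\le W^2$ always,
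$$\mathbb E\sum_tJ_t\le WC^2+2W^4H/M\le2WC^2.\tag{3}$$

For each $t$, obtain $\tau^{(t)}$ by rerunning the policy with the same $\mathcal H_t$ and fresh shocks from round $t$ onward. The two traces are conditionally i.i.d. given $\mathcal H_t$, and they share the node $u_t$. The shock $\omega_t$ is independent of $\tau^{(t)}$, so it occurs there with probability at most $2WH/M$.

Put $\zeta_t=\mathbb E[\xi_t\mid i,\mathcal H_t]$, so that $\mathbb E\zeta_t^2=\mathbb E[\xi_t(\tau)\xi_t(\tau^{(t)})]$. Condition on the two traces and average over $i$. Lemmas 3 and 4 and inequality (3) give
$$\sum_t\mathbb E\zeta_t^2\le4C^2\Big(W^2\lambda^3+2WC^2\lambda^2+\frac{2W^2H}M\Big)+WC^{-12}\le\frac{17}{C^2}.$$
The variable $a_t$ is determined by $(i,\mathcal H_t)$. Also $\sum_ta_t\le C^2$, because delays exceed $n$. By Cauchy–Schwarz,
$$\mathbb E\sum_ta_t\xi_t=\mathbb E\sum_ta_t\zeta_t\le\sqrt{C^2\cdot17/C^2}=\sqrt{17}.$$
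By (2) and Lemmas 3 and 4, the window earns at most $N(C/2+8)$ in expectation. Summing over $\lceil T/W\rceil\le(1+C^{-2})T/W$ windows proves the second claim. ∎

## 4 Full-Information Setting

We now give both players the same observations. We begin with known rewards, so that only the joint law of the delays is unknown.

**Theorem 2.** *Let $\epsilon\in(0,1/2)$ and $\ell\ge1$. There are $d_{\max},T_0=\mathrm{poly}(1/\epsilon)$ such that, for every $T\ge T_0$, some independence system on $\mathrm{poly}(\ell/\epsilon)+O(\ell\ln T)$ arms, with known deterministic rewards in $\{0,1\}$, has the following property. For every learner $\pi$ there is an $\ell$-wise independent delay law under which*
$$\mathrm{Reg}^\pi_{1/2+\epsilon}(T)\ge T.$$
*This holds even if the learner is given the joint law of every $\ell$ arms.*

*Proof.* Take the instance of Theorem 1 with $C=\Theta(1/\epsilon)$ and $C\ge18/\epsilon$, and put $T_0=CH$. Call its arms the *main* arms. Identify $\Omega$ with the binary strings of length $\log_2M$, and let $\kappa=\lceil3\log_2T\rceil$.

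Each *key* $f:\{0,1\}^\kappa\to\Omega$ defines a law as follows. In round $t$, draw an independent uniform $Z_t\in\{0,1\}^\kappa$ and form the message
$$Y_t=\big(Z_t,\ \omega_t\oplus f(Z_t)\big).$$
A *sharing* of $Y_t$ consists of $\ell+1$ strings, chosen uniformly subject to their XOR being $Y_t$. Any $\ell$ of these strings are jointly uniform and independent of $(Y_t,\omega_t)$.

Add two banks of zero-reward *sensor* arms. In every round, each bank receives its own independently drawn sharing. A bank has one sensor for each bit of the sharing, with delay one plus that bit. A set is feasible if its main arms are feasible. Any $\ell$ arms involve at most $\ell$ strings of each sharing. They are therefore independent, with a joint law that does not depend on $f$.

A policy that knows $f$ plays the banks alternately. The bank played in round $t$ is back by round $t+2$, and $F_{t+1}$ reveals all its bits. The policy thus recovers $\omega_t$ before choosing $A_{t+1}$. Hence $\mathrm{Rew}^*(T)\ge(1-7/C)NpT$ for every key.

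Now choose $f$ uniformly. The strings $Z_1,\dots,Z_T$ are distinct except with probability at most $1/T$. Conditioned on their being distinct, the pads $f(Z_t)$ are independent and uniform. The sharings of all rounds are then jointly independent of the shocks, which remain i.i.d. with law $q$. Treating the sharings as private randomness, the learner acts on the main arms as a blind policy. Therefore some key satisfies
$$\mathrm{Rew}^\pi(T)\le(1/2+9/C)NpT+N\le(1/2+10/C)NpT.\tag{4}$$
For this key, $\mathrm{Reg}^\pi_{1/2+\epsilon}(T)\ge(\epsilon-17/C)NpT\ge NpT/C\ge T$. ∎

For fixed $\epsilon$ and $\ell$, the greedy heuristic has $1/2$-regret $O(\ln T)$ on these instances. At any fixed larger ratio, no learner can guarantee regret $\mathrm{poly}(k,d_{\max})\,T^{1-c}$ for a constant $c>0$.

## 5 Bandit Setting

Random rewards can carry the message without letting the number of arms grow with $T$.

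**Theorem 3.** *Let $\epsilon\in(0,1/2)$ and $\ell\ge1$. There are an independence system on $\mathrm{poly}(\ell/\epsilon)$ arms, fixed mean rewards, and $d_{\max},T_0=\mathrm{poly}(1/\epsilon)$ with the following property. For every $T\ge T_0$ and every learner $\pi$, some law with these means and $\ell$-wise independent arms gives*
$$\mathrm{Reg}^\pi_{1/2+\epsilon}(T)\ge T.$$
*This holds even if the learner is given the joint law of every $\ell$ arms.*

*Proof.* In the preceding proof, replace the banks by $\ell+1$ sensors of delay $1$. The reward of sensor $j$ is the $j$th string of a sharing of $Y_t$, read as an integer and divided by $2^\kappa M-1$. Its mean is $1/2$.

A policy that knows $f$ plays all sensors in every round and is informed. The reduction of the learner to a blind policy is unchanged. The sensors add at most $(\ell+1)T$ to the learner's reward. Since $N+(\ell+1)T\le NpT/C$, the final bound in (4) still holds. ∎

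The suboptimality gaps of Atsidakou et al. depend only on $\mathcal I$ and the means, which are fixed here. Thus, in the generality in which their proof holds, neither their distribution-dependent nor their distribution-independent bound extends to a ratio above $1/2$, for any algorithm.

**Independent arms.** We now assume full independence across arms. As in Atsidakou et al., an arm's reward may be correlated with its own delay. Rewards are *$m$-valued* if each arm's reward lies in a known set of at most $m$ numbers.

**Theorem 4.** *For every horizon $T$ and learner $\pi$, the following hold with independent arms, $d_{\max}=3$, and the matchings of a fixed graph as feasible sets.*

1. *For each $\rho\in(0,1]$, some five-arm instance has $\mathrm{Reg}^\pi_\rho(T)\ge(0.52\rho-0.5)T-1$.*
2. *For each $m\ge1$ and each $k$ divisible by $5$, some $k$-arm instance with $m$-valued rewards has*
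$$\mathrm{Reg}^\pi_1(T)\ge\frac k5\Big(\frac{\min\{T,\sqrt{mT}\}}{2000}-1\Big).$$

*Proof.* Take a triangle with a distinguished edge $e$, and attach a pendant edge to each endpoint of $e$. The pendant edges have reward $0.3$. The two other triangle edges, called *side* edges, have reward $0.2$. These four edges have delay $2$.

The reward of $e$ is $j/(m+1)$ for a uniform $j\in[m]$. Given $j$, its delay is $2$ with probability $1/2+\gamma\theta_j$, and $3$ otherwise. We choose $\gamma$ below and average over a uniform $\theta\in\{\pm1\}^m$. Put $\varepsilon_t=1$ if $D_{e,t}=2$, and $\varepsilon_t=-1$ otherwise.

Define the *excess* of a round as ten times the mean reward of the played set, minus $5$. The pair $S^+$ of pendant edges has excess $1$, and every other matching has excess at most $0$. The set $\{e\}$ has excess $0$. So do the two disjoint matchings $S_1,S_2$ that consist of a pendant edge and a side edge.

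**The learner.** A round adjacent to a play of $S^+$ cannot use a pendant edge. It either plays $e$ or has excess at most $-3$. In the latter case, transfer $-2$ of its excess to the preceding round if that round plays $S^+$, and $-1$ to the following round if that round does.

After these transfers, rounds that do not play $S^+$ still have excess at most $0$. Consider a play of $S^+$ in a round $t+1\notin\{1,T\}$. If $e$ was not played in round $t$, its excess is now at most $0$. Otherwise its excess is at most $\varepsilon_t$, because a delay of $3$ prevents playing $e$ in round $t+2$. Allowing for the first and last rounds, the total excess is at most
$$3+\sum_{t<T}\mathbb I\big(A_t=\{e\},\,A_{t+1}=S^+\big)\,\varepsilon_t.$$

Fix $t$. Condition on the learner's randomness, the outcomes of all rounds before $t$, and the index $j$ of round $t$. These determine the indicator, since either delay blocks $e$ in round $t+1$. The conditional mean of $\varepsilon_t$ is $2\gamma\hat\theta_j$, where $\hat\theta_j$ is the posterior mean of $\theta_j$.

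Let $\delta$ bound the total variation distance between the laws of the earlier outcomes under $\theta_j=1$ and under $\theta_j=-1$. Then $\mathbb E\max\{\hat\theta_j,0\}\le\delta/2$. The learner's expected excess is therefore at most
$$3+\gamma\delta T.\tag{5}$$
We may always take $\delta=T/m$, which bounds the probability that index $j$ has appeared before. For $\gamma\le1/4$, each appearance contributes at most $16\gamma^2$ to the relative entropy, so Pinsker's inequality also allows $\delta=\sqrt{8\gamma^2T/m}$.

**The benchmark.** A policy that knows $\theta$ repeats the following cycle. It plays $e$ and observes $j$.

- If $\theta_j=-1$, it plays $S_1$ and then $S_2$, for total excess $0$.
- If $\theta_j=1$, it plays $S^+$. If $e$ is then back, the cycle ends with excess $1$. Otherwise it plays a side edge and then $S^+$, ending with excess $-1$.

Let $\phi$ be the fraction of positive entries of $\theta$. A cycle has expected excess $2\gamma\phi$ and length at most $4$, and cutting the last cycle short costs at most $1$. By Wald's identity and $\mathbb E\phi=1/2$, the expected total excess is at least $\gamma T/4-1$.

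When $\gamma=1/2$, the mean cycle length is $3-\phi$. Wald's identity and Jensen's inequality then give the better bound $T\,\mathbb E[\phi/(3-\phi)]-1\ge T/5-1$.

For the first claim, take $\gamma=1/2$ and $m=T^2$. Averaged over $\theta$, the benchmark earns at least $0.52T-0.1$, while by (5) the learner earns at most $0.5T+0.35$.

For the second, take $\gamma=\min\{1,\sqrt{m/T}\}/24$, so that $\delta\le1/8$. Use $k/5$ disjoint copies of the graph with independent parameters. Bound (5) holds in each copy after conditioning on the outcomes of the others. Each copy therefore contributes expected regret at least $(\gamma T/8-4)/10$. ∎

The second bound is tight up to logarithmic factors.

**Theorem 5.** *For independent arms and $m$-valued rewards, some learner satisfies*
$$\mathrm{Reg}_1(T)=O\big(d_{\max}^2\sqrt{mkrT\Lambda}+d_{\max}^2mk^2\Lambda\big),\qquad\Lambda=\ln(2kmd_{\max}T).$$

*Proof sketch.* By heredity, changing the state of one arm changes the optimal future reward by at most $d_{\max}$. An optimistic learner therefore pays only for the estimation errors of the arms that are played or blocked. The full proof is in Appendix B.

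For constant $d_{\max}\ge3$ and $T$ at least a sufficiently large constant times $mk^2$, the minimax exact regret over independence systems on $k\ge5$ arms is thus $\tilde\Theta(k\sqrt{mT})$. With independent arms, unlimited computation removes the approximation factor for Bernoulli rewards, but cannot remove it for general rewards in $[0,1]$.

## A Unconditional Hardness: Omitted Proofs

*Proof of Lemma 4.* Draw $N$ independent random types. We show that each property fails with probability less than $1/2$.

The functions in the first property are bounded by $C^3$ in absolute value. Since $|V|\le M^H$, their number is at most $3WM^{2W(H+1)}=\exp(O(C^{23}\ell^2))$. By Hoeffding's inequality, each average deviates by more than $C^{-12}$ with probability at most $2\exp(-C^{30}\ell^{60}/2)$. A union bound suffices.

For the second property, note that the vectors $y_\sigma=(g_i(\sigma))_{i\le N}$, $\sigma\in\Omega$, are i.i.d. with law $\nu^{\otimes N}$. Choose an orthonormal basis of $L^2(\nu)$ containing the constant $1$. Every atom of $\nu$ has mass at least $pe^{-2C}$, so every basis function is bounded by $e^{2C}$.

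Let the vector $\chi(y)$ list all products of nonconstant basis functions of at most $\ell$ distinct coordinates, with the empty product first. Then
$$\mathbb E[\chi\chi^\top]=I,\qquad\|\chi\|_2\le B:=(NW+1)^{\ell/2}e^{2C\ell}.$$
The matrix $\Gamma=M^{-1}\sum_\sigma\chi(y_\sigma)\chi(y_\sigma)^\top$ satisfies $\mathbb E\|\Gamma-I\|_F^2\le B^4/M$. By Markov's inequality, $\|\Gamma-I\|\le1/(2B)$ except with probability $4B^6/M$. This is below $1/2$, because $\ln B=O(C\ell+\ell\ln(C\ell))$ while $\log_2M=(C\ell)^2$.

On this event $\|\Gamma^{-1}-I\|\le1/B$. With $e_1$ the first coordinate vector, define
$$q(\sigma)=M^{-1}\chi(y_\sigma)^\top\Gamma^{-1}e_1.$$
Then $|Mq(\sigma)-1|\le1$ and $\sum_\sigma q(\sigma)\chi(y_\sigma)=e_1$. Thus $q$ is a probability distribution bounded by $2/M$. The entries of $\chi$ span all functions of at most $\ell$ coordinates, so each such function has the same mean under $q$ as under $\nu^{\otimes N}$. ∎

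## B Bandit Setting: Omitted Proofs

*Proof of Theorem 5.* Write $d=d_{\max}$.

**The decision process.** The state of an arm is either *free* or a pair $(x,j)$, meaning that it is still blocked after a play $j<d$ rounds ago with reward $x$. Since arms are independent, the vector of these states forms a finite Markov decision process.

Its law is specified by distributions that we call *rows*. Each arm has a *play row* with at most $2m$ outcomes, giving its reward and whether it is free in the next round. It also has a row for each $(x,j)$ with at most two outcomes, giving whether it is free in the next round. There are at most $kmd$ rows. The rows used in a round produce independent, observed outcomes. A *model* $Q$ is any choice of rows that forces a return within $d$ rounds.

**Sensitivity.** Fix a model and a discount factor below one. If states $s,s'$ differ in one arm, their optimal values differ by at most $d$. Indeed, from $s'$ we can imitate the optimal policy for $s$, simulating that arm privately and omitting it from the played sets for $d$ rounds. Heredity makes this feasible. Afterwards the real arm is free, and the two processes can be coupled from its next prescribed play.

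Subtract the value of a fixed state and let the discount factor tend to one along a convergent subsequence. This yields a gain $\eta_Q$ and a function $b_Q$ with
$$\eta_Q+b_Q(s)=\max_S\mathbb E_Q[\text{reward}+b_Q(\text{next state})\mid s,S].\tag{6}$$
Changing one arm changes $b_Q$ by at most $d$, so its range has length at most $kd$. Summing (6) for the true model gives $\mathrm{Rew}^*(T)\le T\eta_P+kd$.

**The learner.** Proceed in episodes. At the start of an episode, suppose row $w$ has $o_w$ possible outcomes and has been used $N_w$ times. Call a model *plausible* if each row is within $\ell_1$-distance
$$\beta_w=\sqrt{8o_w\Lambda/\max\{1,N_w\}}$$
of its empirical distribution. Unused rows are unrestricted. Choose a plausible $Q$ whose gain is within $1/T$ of the supremum. Play maximizers of (6) until some row $w$ has been used $\max\{1,N_w\}$ times within the episode. There are $O(kmd\Lambda)$ episodes.

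By Hoeffding's inequality and a union bound over sets of outcomes, rows and sample sizes, $P$ is always plausible except with probability at most $1/(kT)$.

**Regret.** Suppose $P$ is plausible in the episode containing round $t$. In (6), replace the rows of $Q$ by those of $P$, one at a time. The outcome of one row changes the quantity inside the expectation by at most $1+d$. Hence
$$\eta_P-\frac1T\le\mathbb E_P[\text{reward}+b_Q(s_{t+1})\mid s_t,A_t]-b_Q(s_t)+2(1+d)\sum_{w\text{ used at }t}\beta_w.$$
If $P$ is not plausible, the same inequality holds with an additional $O(kd)$. These terms total $O(d)$ in expectation.

Sum over rounds and take expectations. The $b_Q$ terms telescope within each episode and contribute $O(d^2mk^2\Lambda)$ overall. At the $j$th use of a row we have $\max\{1,N_w\}\ge j/2$. A row used $n_w$ times in total therefore contributes $O(d\sqrt{o_w\Lambda n_w})$.

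The $k$ play rows are used at most $rT$ times in total, and the remaining rows at most $drT$ times. By Cauchy–Schwarz, their combined contribution is $O(d^2\sqrt{mkrT\Lambda})$. ∎
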